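# Recursive Parameter Estimation: Exact Linearisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of recursive least squares, multiplied by the normalising matrix, is a martingale. We show that the nonlinear likelihood recursion for Student errors has the same property under exactly one weighting of the normalising matrix by the residuals. The weight is positive if and only if there is at least one degree of freedom. The resulting procedure needs no truncations and no auxiliary estimator. With more than one degree of freedom it is strongly consistent in autoregressions with stable, unit and explosive roots, provided that no ratio of two distinct explosive roots is a root of unity. This proviso cannot be dropped.

## 1 Introduction

Let $Y_t=\theta^Tx_t+\xi_t$, $t\ge1$, where $\theta\in\mathbb R^m$ is unknown, the errors $\xi_t$ are i.i.d., and the regressors $x_t$ may depend on the past. Consider the recursive estimator

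$$\hat\theta_t=\hat\theta_{t-1}+\Gamma_t^{-1}x_t\,\phi(e_t),\qquad e_t=Y_t-\hat\theta_{t-1}^Tx_t. \tag{1.1}$$

Sharia [13] treats two such procedures for the AR(1) process. The first is least squares, with $\phi(z)=z$. There $\Gamma_t(\hat\theta_t-\theta)$ is a martingale, and the estimator is consistent for every $\theta$ ([13], Remarks 4.1 and 4.2). The second is the likelihood recursion for Student errors with $\alpha$ degrees of freedom. Up to scaling, $\Gamma_t$ is then the conditional Fisher information and

$$\phi(z)=\frac z{1+z^2}. \tag{1.2}$$

The martingale identity is lost, and for $|\theta|\ge1$ it is shown only that $|\hat\theta_t-\theta|$ has a limit ([13], Remark 4.3). We shall see that this limit can be positive.

It is natural to ask whether the martingale identity is confined to linear procedures. *Can the Student recursion be normalised so that the identity holds exactly?*

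A predictable normalisation cannot do this, because $E\phi(\xi-w)$ is not linear in $w$. Let us therefore allow the increment of $\Gamma_t$ to depend on the current residual:

$$\Gamma_t=\Gamma_{t-1}+h(e_t)\,x_tx_t^T. \tag{1.3}$$

With $w_t=x_t^T(\hat\theta_{t-1}-\theta)$ we have $e_t=\xi_t-w_t$ and

$$\Gamma_t(\hat\theta_t-\theta)=\Gamma_{t-1}(\hat\theta_{t-1}-\theta)+x_t\{\phi(e_t)+w_th(e_t)\}.$$

So the identity holds for all starting points precisely when

$$E\{\phi(\xi-w)+w\,h(\xi-w)\}=0\qquad\text{for all }w\in\mathbb R. \tag{1.4}$$

We also need $h>0$, to keep $\Gamma_t$ positive definite. We prove that (1.4) has a unique bounded continuous solution, find it explicitly, and show that it is positive if and only if $\alpha\ge1$. For Cauchy errors it is $h(z)=1/\{2(1+z^2)\}$.

The resulting procedure inherits much of the theory of least squares. It is consistent in the AR(1) model for every $\theta$ and every $\alpha\ge1$. For $\alpha>2$ it is first order efficient in every non-explosive AR($m$) model, unit roots included. For $\alpha>1$ it remains consistent in the presence of explosive roots, subject to an arithmetic condition on those roots.

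For least squares, Lai and Wei [8], [9] proved consistency for general stochastic regressors, and for autoregressions with arbitrary roots, when the errors have more than two moments. The global results known to us for nonlinear recursions in autoregressions rely either on stationarity (Campbell [4], Sharia [13]) or on truncations built from auxiliary information (Sharia [15], Sharia and Zhong [16]). The drift that (1.4) removes is the remainder which Sharia [14, Lemma 3.1] requires to be asymptotically negligible. For binary observations, Li et al. [10] recently cancelled it to first order without projections, using a pilot recursion and bounded, persistently exciting regressors. Here it vanishes identically.

Normalisations of the form (1.3) are familiar with $h(z)=\phi(z)/z$ (see, e.g., Zou et al. [18]), but that weight does not solve (1.4). Equation (1.4) is an identity of Stein type. For infinitely divisible laws, Averkamp and Houdré [3] and Arras and Houdré [2] give identities that produce $\phi$ from $h$. We need the opposite direction, together with positivity.

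Section 2 fixes the model. Section 3 constructs the weight and studies general regressors. Section 4 deals with autoregressions. Two auxiliary lemmas are proved in Appendix A.

## 2 Basic model, notation and preliminaries

Let $(\mathcal F_t)$ be a filtration and write $E_t=E(\cdot\mid\mathcal F_t)$. The regressor $x_t$ is $\mathcal F_{t-1}$-measurable. The error $\xi_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and has a known even density $g$ with characteristic function $\chi$. From now on $\phi$ is given by (1.2). We use two conditions.

**(N1)** $g(z)\le C(1+|z|)^{-1-\alpha}$ for some $\alpha\ge1$.

**(N2)** $\chi$ is positive and continuously differentiable on $(0,\infty)$, and $r=-\chi'/\chi$ is non-decreasing and concave there.

By the *Student case* we mean $g(z)\propto(1+z^2)^{-(\alpha+1)/2}$. Any known scale reduces to this one on dividing $Y_t$ and $x_t$ by a constant. In this case $-g'/g=(\alpha+1)\phi$ and $\chi(s)\propto s^{\alpha/2}K_{\alpha/2}(s)$, so $r=K_{\alpha/2-1}/K_{\alpha/2}$, where $K_\nu$ is the modified Bessel function. By Lemma A1, both conditions hold when $\alpha\ge1$. They also hold for symmetric stable laws of index $a\in[1,2]$, for which $r(s)=cs^{a-1}$.

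The estimator is defined by (1.1) and (1.3). The starting point $\hat\theta_0$ and the positive definite matrix $\Gamma_0$ are non-random and arbitrary. Put

$$\Delta_t=\hat\theta_t-\theta,\qquad M_t=\Gamma_t\Delta_t,\qquad V_t=\Delta_t^T\Gamma_t\Delta_t,\qquad H(w)=Eh(\xi-w),$$

$$h_t=h(e_t),\qquad \eta_t=\phi(e_t)+w_th_t,\qquad \zeta_t=\eta_t/\sqrt{h_t},\qquad \ell_t=h_t\,x_t^T\Gamma_t^{-1}x_t .$$

Then $M_t=M_{t-1}+x_t\eta_t$ and $1-\ell_t=\det\Gamma_{t-1}/\det\Gamma_t$. With $Z_t=h_tw_t^2+2w_t\phi(e_t)$, expanding $V_t$ gives

$$V_t-V_{t-1}=Z_t+\ell_t\frac{\phi^2(e_t)}{h_t}=\zeta_t^2-(1-\ell_t)\frac{\phi^2(e_t)}{h_t}. \tag{2.1}$$

For martingale differences $d_s$, $1<p\le2$ and $T\ge1$, the Doob and Burkholder inequalities on the ranges $t\le2^kT$ give the following law of large numbers:

$$E\sup_t\Big|\frac1{t+T}\sum_{s\le t}d_s\Big|^p\le C_p\,T^{1-p}\sup_sE|d_s|^p. \tag{2.2}$$

**Convention.** *Relations between random variables hold almost surely unless stated otherwise. A property holds eventually if, almost surely, it holds for all large $t$. The letters $c,C$ denote positive constants whose values may change. The identity matrix is $\mathbf 1$, and its columns are $\mathbf e_1,\dots,\mathbf e_m$.*

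## 3 Main results

**Theorem 3.1.** *Suppose that $\chi$ is positive and non-increasing on $[0,\infty)$, as it is under (N2).*

*(i) Equation (1.4) has exactly one bounded continuous solution, namely*

$$h(z)=\int_0^\infty F(s)\cos(sz)\,ds,\qquad F(s)=\frac1{\chi(s)}\int_s^\infty e^{-v}\chi(v)\,dv. \tag{3.1}$$

*(ii) Under (N1) and (N2), $c\le(1+z^2)h(z)\le C$. If $\alpha>1$, then $z^2h(z)\to1$ as $|z|\to\infty$.*

*(iii) In the Student case, for any $\alpha>0$,*

$$F(s)=\frac{e^{-s}}{\alpha+1}\Big(\alpha-s+s\,\frac{K_{\alpha/2-1}(s)}{K_{\alpha/2}(s)}\Big), \tag{3.2}$$

*and $h$ is non-negative if and only if $\alpha\ge1$.*

**Remark 3.1.** With this weight $M_t$ is a local martingale, and it is a martingale if the $x_t$ are integrable. For $\alpha=1$ we have $F(s)=e^{-s}/2$, which gives the Cauchy weight of Section 1. For $\alpha=3$, the value simulated in [13], $F(s)=\frac14e^{-s}\{2+(1+s)^{-1}\}$.

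**Proof.** (i) Since $0<F(s)\le e^{-s}$, both $|h|$ and $|h'|$ are at most 1. We have $\phi(z)=\int_0^\infty e^{-s}\sin(sz)\,ds$ and $(F\chi)'=-e^{-s}\chi$. Integration by parts gives

$$wH(w)=w\int_0^\infty F\chi\cos(sw)\,ds=\int_0^\infty e^{-s}\chi\sin(sw)\,ds=-E\phi(\xi-w).$$

The difference of two bounded continuous solutions is orthogonal to all translates of $g$. As $\chi$ has no zeros, these translates span a dense subspace of $L^1$ by Wiener's theorem. So the difference vanishes.

(ii) We argue as in Pólya's criterion. Write

$$e^sF(s)=\int_0^\infty\exp\Big(-v-\int_0^vr(s+y)\,dy\Big)dv .$$

By (N2) the exponent is non-increasing and convex in $s$, and hence so is $e^sF(s)$. The derivative $F'=rF-e^{-s}$ is locally absolutely continuous, and it follows that $F''\ge F>0$ a.e. Also $\int_0^\infty F''=1-r(0+)F(0)$. Two integrations by parts give

$$z^2h(z)=\int_0^\infty F''(s)(1-\cos sz)\,ds .$$

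Together with $h(0)>0$, this shows that $h>0$. By the Riemann–Lebesgue lemma, $z^2h(z)\to\int F''>0$. If $\alpha>1$, then $E|\xi|<\infty$, so $r(0+)=0$ and the limit is 1.

(iii) By equation (A1) of the Appendix, the function (3.2) solves $F'=rF-e^{-s}$. It also satisfies $F\chi\to0$ at infinity, so it is the $F$ of (3.1). Positivity for $\alpha\ge1$ follows from (ii).

For $\alpha<1$ we have $r(s)\sim cs^{\alpha-1}\to\infty$ as $s\to0$, so $F(s)>F(0)$ for small $s>0$. If $h$ were non-negative, $F(|s|)$ would be positive definite and hence maximal at 0. ♦

In the rest of the paper (N1) and (N2) hold and $h$ is given by (3.1). Note that $\phi^2\le Ch$ everywhere, and $\phi^2\ge ch$ outside $[-1,1]$.

**Lemma 3.1.** *The following hold, with constants depending only on $g$ and $R$.*

*(a) $E_{t-1}|\xi_t\sqrt{h_t}|^{1+\alpha}\le C$ and $E_{t-1}|\zeta_t|^{1+\alpha}\le C$.*

*(b) On $\{|\xi_t|\le R\}$ we have $|\zeta_t|\le C_R$ and $C_R^{-1}\le(1+w_t^2)h_t\le C_R$. If $\alpha>1$, then $\zeta_t\to0$ uniformly on this set as $|e_t|\to\infty$.*

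*(c) $c\le(1+w^2)H(w)\le C$.*

**Proof.** Write

$$\zeta_t=\frac{\phi(e_t)-e_th(e_t)}{\sqrt{h(e_t)}}+\xi_t\sqrt{h_t}.$$

By Theorem 3.1(ii) the first term is bounded, and for $\alpha>1$ it tends to 0 as $|e_t|\to\infty$. By (N1),

$$\int|z|^{1+\alpha}h(z-w)^{(1+\alpha)/2}g(z)\,dz\le C\int h^{(1+\alpha)/2}<\infty .$$

This gives (a) and the statements about $\zeta_t$ in (b). The rest of (b) holds because $|e_t+w_t|\le R$, and it implies the lower bound in (c). The upper bound follows from (a) and $(1+w_t^2)h_t\le C+2\xi_t^2h_t$. ♦

Put $S_t=3+\sum_{s\le t}\|x_s\|^2$. Let $L_t=\log S_t$ if $\alpha>1$. If $\alpha=1$, let $L_t=(\log S_t)^{1+\varepsilon}$ with any fixed $\varepsilon>0$. Finally, let

$$\lambda_t=\min_{\|u\|=1}\sum_{s\le t}\min\{(u^Tx_s)^2,1\}.$$

**Theorem 3.2.** *For arbitrary regressors and starting values:*

*(i) if $m=1$, then $\hat\theta_t\to\theta$ on $\{\sum x_t^2=\infty\}$;*

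*(ii) $V_t+\sum_{s\le t}\min(w_s^2,1)=O(L_t)$;*

*(iii) $\|\hat\theta_t-\theta\|^2=O(L_t/\lambda_t)$ on $\{L_t/\lambda_t\to0\}$.*

**Remark 3.2.** For bounded regressors and $\alpha>1$, part (iii) gives the condition and the rate of Lai and Wei [8], although the errors may have infinite variance. The use of $V_t$ and of determinants follows their paper.

**Proof.** By (1.4), $E_{t-1}Z_t=-q_t$, where $q_t=w_t^2H(w_t)$. By Lemma 3.1(c), $q_t$ is comparable to $\min(w_t^2,1)$.

(i) We have $\Delta_t^2\le V_t/\Gamma_{t-1}$ and $\ell_t/\Gamma_{t-1}=\Gamma_{t-1}^{-1}-\Gamma_t^{-1}$. So (2.1) gives

$$E_{t-1}(\Delta_t^2+C\Gamma_t^{-1})\le\Delta_{t-1}^2+C\Gamma_{t-1}^{-1}-q_t/\Gamma_{t-1}.$$

Hence $\Delta_t^2$ converges and $E\sum q_t/\Gamma_{t-1}<\infty$. Since $q_t=\Delta_{t-1}^2E_{t-1}(\Gamma_t-\Gamma_{t-1})$, also

$$\sum\Delta_{t-1}^2(\Gamma_t-\Gamma_{t-1})/\Gamma_{t-1}<\infty .$$

Where $\lim\Delta_t^2>0$, it follows in turn that $\Gamma_t$ is bounded, that $\sum q_t<\infty$, and that $\sum x_t^2<\infty$.

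(ii) Put $Q_t=1+\sum_{s\le t}q_s$, and note that $\sum_{s\le t}\ell_s\le\log\det(\Gamma_t\Gamma_0^{-1})\le C\log S_t$.

Let $\alpha>1$ and $p=\min\{2,(1+\alpha)/2\}$. If $|w_t|\le1$, then $|Z_t|\le2|w_t|$, so $E_{t-1}(Z_t+q_t)^2\le Cq_t$. If $|w_t|>1$, then $|Z_t|\le\zeta_t^2+C$, so $E_{t-1}|Z_t+q_t|^p\le Cq_t$. We have $\sum q_t/Q_t^p<\infty$. Chow's theorem ([7], Theorem 2.17), applied to the two kinds of terms separately, shows that $\sum(Z_t+q_t)/Q_t$ converges. Thus $\sum_{s\le t}(Z_s+q_s)=o(Q_t)+O(1)$, and summing (2.1) proves (ii).

Let $\alpha=1$ and $U_t=(V_t+Q_t)/L_t$. Then $E_{t-1}U_t\le U_{t-1}+CE_{t-1}\ell_t/L_t$, and

$$\sum_t\ell_t/L_t\le C\sum_t\ell_t\Big(1+\sum_{s\le t}\ell_s\Big)^{-1-\varepsilon}\le C .$$

So $U_t$ converges by the Robbins–Siegmund lemma [12].

(iii) Choose $R$ with $P(|\xi|\le R)\ge1/2$. Put $\beta_s=1\{|\xi_s|\le R\}$ and $f_s(u)=\min\{(u^Tx_s)^2,1\}$. By (ii), only $O(L_t)$ indices $s\le t$ have $|w_s|>1$. Therefore, uniformly in unit vectors $u$,

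$$u^T\Gamma_tu\ge c\sum_{s\le t}\beta_sf_s(u)-O(L_t).$$

For fixed $u$ the process $\exp\sum_{s\le t}(\frac14-\beta_s)f_s(u)$ is a supermartingale. Apply the maximal inequality at each point of an $e^{-k}$-net of the sphere having at most $(3e^k)^m$ points. By the Borel–Cantelli lemma, for all large $k$, all $t$ and all $u$ in the net,

$$\sum_{s\le t}(\tfrac14-\beta_s)f_s(u)\le(m+1)k .$$

The left side is $2S_t$-Lipschitz in $u$. On the set in question $S_t\to\infty$, so we may take $k=\lceil\log S_t\rceil$. This gives $\lambda_{\min}(\Gamma_t)\ge c\lambda_t-O(L_t)$, and (iii) follows from (ii). ♦

**Theorem 3.3.** *Let $D_n$ be non-random matrices with $D_n^{-1}\to0$. Put $y_s=D_n^{-1}x_s$ and $G_n=\sum_{s\le n}y_sy_s^T$. Suppose that $G_n$ and $G_n^{-1}$ are bounded in probability, and that $L_n\max_{s\le n}\|y_s\|^2\to0$ in probability. Then*

$$D_n^T(\hat\theta_n-\theta)=\{E\phi'(\xi)\,G_n\}^{-1}\sum_{s\le n}y_s\phi(\xi_s)+o_P(1). \tag{3.3}$$

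**Remark 3.3.** In the Student case the leading term is $D_n^TI_n^{-1}\sum_{s\le n} l_s$, where $l_s$ is the score and $I_n$ is the conditional Fisher information. So (3.3) is first order efficiency in the sense of [14] and [7, §6.2].

**Proof.** Let $\varepsilon_n=\max_{s\le n}\|y_s\|^2$. By (1.4), $\eta_s-\phi(\xi_s)$ is a martingale difference. It is bounded by $2|w_s|$, so by Lemma 3.1(a) its conditional variance is at most $C\min(w_s^2,1)$. By Theorem 3.2(ii), the predictable variation of $\sum y_s\{\eta_s-\phi(\xi_s)\}$ is $O(\varepsilon_nL_n)$. Lenglart's inequality gives

$$D_n^{-1}M_n=\sum y_s\phi(\xi_s)+o_P(1)=O_P(1).$$

Dividing (1.4) by $w$ and letting $w\to0$ shows that $H(0)=E\phi'(\xi)$. The martingale $\sum y_sy_s^T\{h(\xi_s)-H(0)\}$ has predictable variation at most $\varepsilon_n\operatorname{tr}G_n$. Moreover,

$$\sum\|y_s\|^2|h_s-h(\xi_s)|\le(\varepsilon_n\operatorname{tr}G_n)^{1/2}\Big(\sum\min(w_s^2,1)\Big)^{1/2}=o_P(1).$$

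Hence $D_n^{-1}\Gamma_n(D_n^T)^{-1}=H(0)G_n+o_P(1)$, and (3.3) follows from $\Delta_n=\Gamma_n^{-1}M_n$. ♦

## 4 Special models and examples

In this section $Y_t=X_t$ and $x_t=(X_{t-1},\dots,X_{t-m})^T$, with $x_1$ non-random.

### 4.1 AR(1) process

Since $\xi_t\not\to0$, we have $\sum X_t^2=\infty$. By Theorem 3.2(i), $\hat\theta_t$ is strongly consistent for every $\theta\in\mathbb R$, every $\alpha\ge1$ and every starting point. Let us compare it with the procedure of [13, §4.4],

$$\tilde\theta_t=\tilde\theta_{t-1}+(\alpha+1)I_t^{-1}X_{t-1}\,\phi(X_t-\tilde\theta_{t-1}X_{t-1}),\qquad I_t=I_{t-1}+iX_{t-1}^2,$$

where $i>0$ is a constant, $I_0\ge0$ and $I_1>0$.

**Proposition 4.1.** *In the Student case with $\alpha\ge1$, suppose that $|\theta|\ge1$ or $\alpha<2$. Then $P(\tilde\theta_t\to\theta)\to0$ as $|\tilde\theta_0|\to\infty$.*

**Proof.** We first show that $\sum1/I_t<\infty$. If $\alpha<2$, then $I_t\ge c\max_{s<t}\xi_s^2$. By the Borel–Cantelli lemma this eventually exceeds $t^{1+\delta}$, for small $\delta>0$.

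If $|\theta|\ge1$, the characteristic function of $X_s$ is bounded by $\chi^s$, so its density is at most $Cs^{-1/2}$. The expected number of $s\le n$ with $|X_s|\le n^{1/4}$ is then $O(n^{3/4})$. Markov's inequality and the Borel–Cantelli lemma along $n=2^k$ give $I_n\ge cn^{3/2}$ eventually.

Now define $w_t$ and $e_t$ from $\tilde\theta_{t-1}$. For all $t$,

$$(\tilde\theta_t-\theta)^2\ge(\tilde\theta_0-\theta)^2-2(\alpha+1)\Sigma,\qquad \Sigma=\sum_{s\ge1}|w_s\phi(e_s)|/I_s .$$

We have $|w_s\phi(e_s)|\le1+C|\xi_s|\sqrt{h(e_s)}$, so its conditional mean is bounded by Lemma 3.1(a). Stopping before $\sum1/I_s$ exceeds $B$ gives

$$P(\Sigma>y)\le CB/y+P\Big(\sum1/I_s>B\Big).$$

Thus $\Sigma$ is bounded in probability, uniformly in $\tilde\theta_0$. ♦

**Remark 4.1.** The argument for $|\theta|<1$ in [13] uses a finite limit of $I_t/t$, and so tacitly assumes a finite variance. Proposition 4.1 shows that its conclusion fails for $1\le\alpha<2$.

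### 4.2 AR(m) process

Write $x_{t+1}=Ax_t+\xi_t\mathbf e_1$, where $A$ is the companion matrix of $\theta$. The vector $\mathbf e_1$ is cyclic for $A$. The eigenvalues of $A$ are the *roots*, and those of modulus greater than 1 are *explosive*. Call $\theta$ *resonant* if the ratio of two distinct explosive roots is a root of unity. The resonant parameters form a Lebesgue null set. Multiple roots do not by themselves cause resonance.

**Theorem 4.1.** *Let the starting values be arbitrary.*

*(i) If there are no explosive roots, then $\|\hat\theta_t-\theta\|^2=O(t^{-1}\log t)$, with $\log^{1+\varepsilon}t$ in place of $\log t$ when $\alpha=1$. If also $\alpha>2$, then (3.3) holds with the normalising matrices of Chan and Wei [5].*

*(ii) If $\alpha>1$, then $\hat\theta_t$ is bounded for every $\theta$, and $\hat\theta_t\to\theta$ for every non-resonant $\theta$.*

*(iii) If $\alpha>1$, $\theta$ is non-resonant and the smallest modulus of a root is $\rho>1$, then $\|\hat\theta_t-\theta\|\le\rho^{-t+o(t)}$.*

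**Remark 4.2.** With explosive roots, $L_t$ and $\lambda_t$ are both of order $t$, so Theorem 3.2(iii) does not apply. Moreover, an estimator that lags behind the growth of the process sees very large residuals, and these receive almost no weight. We shall show that it cannot lag for long.

For a set $I$ of indices, let $N_K(I)$ be the number of $s\in I$ with $|e_s|\le K$.

**Lemma 4.1.** *Let $B,\delta>0$ and $0<\varepsilon\le1$, and in (a) and (b) let $\alpha>1$. For each statement below, the probability that it fails for some $t\ge t_0$ tends to 0 as $t_0\to\infty$, uniformly in $x_1,\hat\theta_0,\Gamma_0$.*

*(a) For some $K\ge1$ and $C_\delta$, depending only on $g$ and $\delta$: $\ \sum_{s\in I}\zeta_s^2\le\delta t+C_\delta N_K(I)$ for all $I\subset(0,t]$.*

*(b) For some $K$ and $\gamma\in(0,1)$, depending only on $g,B,\varepsilon$: if $\det\Gamma_t\le e^{Bt}\det\Gamma_0$, $n\le(1-\varepsilon)t$ and $V_n\le\gamma t$, then $N_K(n,t]\ge\gamma t$.*

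*(c) For some $\sigma>0$, depending only on $g,A,B,\varepsilon$: if $\max_{s\le t}\|x_s\|\le e^{Bt}$, then for every unit vector $u$ fewer than $\varepsilon t$ indices $s\le t$ have $|u^Tx_s|\le\sigma$.*

**Proof.** (a) By Lemma 3.1(a) and Hölder's inequality,

$$E_{s-1}\big(\zeta_s^2\,1\{|\xi_s|>R\}\big)\le\omega(R), \tag{4.1}$$

where $\omega(R)$ is non-random and tends to 0 as $R\to\infty$. Take $\omega(R)<\delta/4$. By (2.2), the terms with $|\xi_s|>R$ contribute at most $\delta t/2$, in the stated sense. By Lemma 3.1(b) the other terms are bounded, and each is at most $\delta/2$ when $|e_s|>K$, for large $K$.

(b) Since $\prod_{s\le t}(1-\ell_s)\ge e^{-Bt}$, at most $\varepsilon t/2$ indices have $1-\ell_s<e^{-2B/\varepsilon}$. Put $c_1=e^{-2B/\varepsilon}\inf_{|z|\ge1}\phi^2(z)/h(z)$, and use (a) with $\delta=c_1\varepsilon/8$. With $N=N_K(n,t]$, the second form of (2.1) gives

$$0\le V_t\le\gamma t+\delta t+C_\delta N-c_1(\varepsilon t/2-N).$$

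For $\gamma\le\delta$ this yields $N\ge c_1\varepsilon t/\{4(C_\delta+c_1)\}$, which is at least $\gamma t$ if $\gamma$ is small.

(c) For $s>m$,

$$u^Tx_s=u^TA^mx_{s-m}+\sum_{j=1}^m(u^TA^{j-1}\mathbf e_1)\,\xi_{s-j}.$$

As $\mathbf e_1$ is cyclic, one of the coefficients has modulus at least $c$. Since $g$ is bounded, $P(|u^Tx_s|\le2\sigma\mid\mathcal F_{s-m-1})\le C\sigma$.

Any set of at least $\varepsilon t$ indices has at least $\varepsilon t/m$ members in one residue class modulo $m$. Condition successively along that class. Then take a union bound over all sets of indices and over a $\sigma e^{-Bt}$-net of the sphere. The probability of failure at time $t$ is at most

$$(3e^{Bt}/\sigma)^m\,2^t\,(C\sigma)^{\varepsilon t/m-1},$$

which is summable for small $\sigma$. ♦

Let $E_+$ be the spectral subspace of $A$ for the explosive roots. Write $x_s=a_s+b_s$, where $a_s\in E_+$ and $b_s$ lies in the complementary spectral subspace. Let $\mathbf a$ be the $E_+$-component of $\mathbf e_1$. For $\alpha>1$ we have $E|\xi|<\infty$, and hence

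$$\|b_s\|=O(s^m),\qquad W_s:=A^{-s}a_s\to W=A^{-1}a_1+\sum_{j\ge1}\xi_jA^{-j-1}\mathbf a. \tag{4.2}$$

Here inverses are taken on $E_+$. Put $|u|_s=\max\{|u^TA^sv|:v\in E_+,\ \|v\|\le1\}$.

**Lemma 4.2.** *Let $\alpha>1$, let $\theta$ be non-resonant, and fix $K,\gamma>0$. There is a finite random $C$ for which the following holds eventually. Every set $J\subset\{j\le t:|e_j|\le K\}$ with at least $\gamma t$ elements contains an index $s$ such that*

$$|u|_s\le Ct^m(u^T\Gamma_tu)^{1/2}\qquad\text{for all }u .$$

**Proof.** Let $k=\dim E_+$, which we may assume positive. As $\mathbf a$ is cyclic on $E_+$, the first $k$ terms of the series in (4.2) show that $W$ has a density on $E_+$.

On $E_+$ the matrix $A$ has one Jordan block for each eigenvalue. By non-resonance, so has $A^d$ for every $d\ge1$. The non-cyclic vectors of $A^d$ therefore form a proper algebraic subset of $E_+$. Hence $W$ is almost surely cyclic for every $A^d$.

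Szemerédi's theorem [17] provides $d_0$ such that every subset of density at least $\gamma/2$ of $d_0$ consecutive integers contains an arithmetic progression of length $k$. So, for any $s_0$ and all large $t$, the set $J$ contains $s,s+d,\dots,s+(k-1)d$ with $s\ge s_0$ and $d\le d_0$.

If $s_0$ is large enough, the vectors $A^{jd}W_{s+jd}$, $0\le j<k$, form a basis of $E_+$ in which unit vectors have uniformly bounded coordinates. Their images under $A^s$ are the $a_{s+jd}$. Thus $|u|_s\le C\max_j|u^Ta_{s+jd}|$. Finally, for $i\in J$,

$$|u^Ta_i|\le|u^Tx_i|+\|u\|\|b_i\|\le Ct^m(u^T\Gamma_tu)^{1/2}. \qquad ♦$$

**Proof of Theorem 4.1.** (i) Here $\log S_t=O(\log t)$, and $\lambda_t\ge ct$ eventually by Lemma 4.1(c). Theorem 3.2(iii) gives the rate.

Let $\alpha>2$. Chan and Wei [5, §3] apply a fixed linear change of coordinates to $x_s$. The stable coordinates are divided by $n^{1/2}$. The others are $j$-fold iterated, trigonometrically weighted sums of the errors, and are divided by $n^j$. They show that the resulting $G_n$ converges in law to an almost surely non-singular matrix. The initial value adds only $O(n^{j-1})$ to the iterated sums, and does not affect this.

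The maxima over $s\le n$ of the two kinds of coordinates are $O_P(n^{1/\alpha})$ and, by Kolmogorov's inequality, $O_P(n^{j-1/2})$. So $\max\|y_s\|^2=O_P(n^{2/\alpha-1})$, and Theorem 3.3 applies.

(ii) For some $B$ the growth conditions of Lemma 4.1 hold eventually. Apply (b) with $n=0$, and then (c) with $\varepsilon=\gamma/2$. For every unit $u$, at least $\gamma t/2$ indices have both $|e_s|\le K$ and $|u^Tx_s|>\sigma$. Hence $\lambda_{\min}(\Gamma_t)\ge ct$ eventually. By Theorem 3.2(ii), $V_t=O(t)$, so $\hat\theta_t$ is bounded. It remains to prove that, for non-resonant $\theta$,

$$V_t=o(t). \tag{4.3}$$

Fix $\delta>0$ and take $K,C_\delta$ from Lemma 4.1(a). Then fix any $\gamma>0$ and put $k=\lceil\gamma t\rceil$. If $N_K(0,t]\le2k$, set $n=0$. Otherwise let $J$ consist of the last $k$ indices $j\le t$ with $|e_j|\le K$, and set $n=\min J-k$. In both cases $N_K(n,t]\le2k$.

Now $V_t^{1/2}$ is the maximum of $u^TM_t$ subject to $u^T\Gamma_tu=1$. For such $u$ the Cauchy–Schwarz inequality gives

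$$|u^T(M_t-M_n)|^2\le\sum_{n<s\le t}\zeta_s^2\le\delta t+2C_\delta k .$$

We claim that $u^TM_n=o(\sqrt t)$, uniformly in these $u$. This is clear for $n=0$. Otherwise take $s\in J$ from Lemma 4.2. For $j\le n$ we have $s-j\ge\gamma t$, and the powers of $A^{-1}$ decay exponentially on $E_+$. So eventually

$$|u^Ta_j|\le\|A^{-(s-j)}W_j\|\,|u|_s\le t^{-2}\qquad(j\le n).$$

Since $|\eta_j|\le|\zeta_j|$, this gives $\sum_{j\le n}(u^Ta_j)\eta_j=o(1)$. It also gives $\|u\|^2+\sum_{j\le n}h_j(u^Tb_j)^2\le C$. By Lemma A2, $\sum_{j\le n}(u^Tb_j)\eta_j=o(\sqrt t)$, and the claim follows.

Thus $\limsup V_t/t\le\delta+2C_\delta\gamma$. Letting $\gamma\to0$ and then $\delta\to0$ proves (4.3).

(iii) By (4.3), Lemma 4.1(b) applies with $n=\lfloor(1-\varepsilon)t\rfloor$ for any $\varepsilon\in(0,1)$. Lemma 4.2 then gives $s>n$ with $|\Delta_t|_s\le Ct^{m+1}$. Since $E_+=\mathbb R^m$,

$$\|\Delta_t\|\le\|A^{-s}\|\,|\Delta_t|_s\le\rho^{-(1-\varepsilon)t+o(t)}. \qquad ♦$$

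### 4.3 A resonant example

Consider the seasonal process $X_t=2X_{t-m}+\xi_t$. All ratios of its roots are roots of unity.

**Theorem 4.2.** *In the Student case with $\alpha>2$, let $m$ be sufficiently large. Take $x_1=T\mathbf e_1$, $\Gamma_0=T\mathbf 1$ and $\hat\theta_0=\mathbf e_m$. Then $P(\inf_t\|\hat\theta_t-\theta\|>0)\to1$ as $T\to\infty$.*

**Remark 4.3.** The procedure treats one season as a sequence of outliers forever. In the remaining data one combination of the regressors is stationary and depends on future errors. This is the mechanism that makes least squares inconsistent in vector autoregressions with common explosive roots (Phillips and Magdalinos [11]).

**Proof.** Put $\tau=t+T$. Inequalities in this proof hold for all $t$ simultaneously, with probability tending to 1 as $T\to\infty$. We write $\bar o$ for any term with $\sup_t|\bar o|/\tau\to0$ in probability. Among the constants, only $C_m$ may depend on $m$.

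*Step 1: preliminary bounds.* Put

$$\nu_s=\sum_{k\ge1}2^{-k}\xi_{s+km},\qquad n_s=(\nu_{s-1},\dots,\nu_{s-m})^T,\qquad \bar x_s=x_s+n_s .$$

Then $\bar x_{s+m}=2\bar x_s$, and $\bar x_j=T\mathbf e_j+O_P(1)$ for $j\le m$. By the ergodic theorem,

$$\sum_{s\le t}\nu_{s-m}^2\le C\tau,\qquad \sum_{s\le t}\|n_s\|^2\le C_m\tau,\qquad \max_{s\le t}(\|n_s\|^2+\xi_s^2)=\bar o .$$

By Lemma 3.1(a) and (2.2), $\sum_{s\le t}\zeta_s^2\le C\tau$. Since $V_0=T$, (2.1) gives $V_t\le C\tau$.

We have $\|x_s\|\le C_mT2^{s/m}$, so the growth conditions of Lemma 4.1 hold with $B=2$ for $t\ge T$. Apply its parts (b) and (c) for $t\ge T/\gamma$, as in the proof of Theorem 4.1(ii). With $K$ and $\gamma$ independent of $m$, we obtain for all $t$

$$N_K(0,t]\ge\gamma t-T,\qquad \lambda_{\min}(\Gamma_t)\ge\tau/C_m,\qquad \|\Delta_t\|\le C_m. \tag{4.4}$$

Define $u$ by $u^T\bar x_j=0$ for $j<m$ and $u^T\bar x_m=T$, and put $d_t=\Delta_t^T\bar x_m/T$. Then $u\to\mathbf e_m$ and $d_0\to-1$ in probability. We show by induction that $|d_t|\ge\delta$, for a constant $\delta\le1/2$ chosen below. Assume this up to time $t-1$, and compare the two sides of $u^T\Gamma_t\Delta_t=u^TM_t$. Let $\sum''$ run over the multiples of $m$ up to $t$, and $\sum'$ over the other indices up to $t$.

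*Step 2: multiples of $m$.* For these indices put $y_s=u^T\bar x_s=2^{s/m-1}T$. Then $|u^Tx_s|\le2y_s$ and

$$|e_s|=|\xi_s-d_{s-1}y_s+\Delta_{s-1}^Tn_s|\ge\delta y_s/2 .$$

Since $\eta_s=\phi(e_s)-e_sh_s+\xi_sh_s$ and $z^2h(z)\to1$, we have $y_s\eta_s\to0$ uniformly as $T\to\infty$. Also $h_s\le C(\delta y_s)^{-2}$ and $\Delta_t^Tx_s=d_ty_s-\Delta_t^Tn_s$. Hence

$${\sum}''(u^Tx_s)\eta_s=\bar o,\qquad \Big|{\sum}''h_s(u^Tx_s)(\Delta_t^Tx_s)\Big|\le\frac{C|d_t|\tau}{m\delta^2}+\bar o .$$

*Step 3: the martingale.* For the other indices $u^Tx_s=-u^Tn_s$. Expand $\nu_{s-m}=\sum_{k\ge0}2^{-k-1}\xi_{s+km}$ and apply (2.2) for each $k$. This gives

$${\sum}'(u^Tx_s)\eta_s=-\tfrac12{\sum}'E_{s-1}(\xi_s\eta_s)+\bar o .$$

Since $E(\xi\sin v\xi)=r(v)\chi(v)$, integration by parts as in Theorem 3.1 yields

$$E_{s-1}(\xi_s\eta_s)=\int_0^\infty F(v)\chi(v)r'(v)\cos(vw_s)\,dv .$$

The Student law is infinitely divisible (Grosswald [6]). By Kolmogorov's formula, $r'(v)=\int\cos(vy)\,\mu(dy)$ for a finite symmetric measure $\mu\ne0$. So the last integral equals $\int H(w_s-y)\,\mu(dy)$, which is at least $cH(w_s)$ by Lemma 3.1(c).

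By (2.2), $\sum'H(w_s)=\sum'h_s+\bar o$. For $m\ge2/\gamma$, (4.4) and Step 2 now give

$$-u^TM_t\ge T+c(\gamma t/2-T)^++\bar o\ge c_0\tau+\bar o. \tag{4.5}$$

*Step 4: the normalising matrix.* We have $u^T\Gamma_0\Delta_t=Td_t+\bar o$ and

$${\sum}'h_s(u^Tx_s)(\Delta_t^Tx_s)={\sum}'h_s(u^Tn_s)(\Delta_t^Tn_s)-{\sum}'h_s(u^Tn_s)(\Delta_t^T\bar x_s).$$

For fixed $1\le j<m$, $k\ge0$ and $l\ge1$, the variables $h_s\xi_{s+km}\xi_{s+lm-j}$ are martingale differences in $s$, with bounded variances. Hence $\sum'h_s\nu_{s-m}\nu_{s-j}=\bar o$. The first sum on the right is therefore $d_t\sum'h_s\nu_{s-m}^2+\bar o$.

For the second sum put $v_s=|\Delta_t^T\bar x_s|$. By Step 1, $\sum_{s\le t} h_sv_s^2\le C_m\tau$, so $h_sv_s\le\min(v_s,C_m\tau/v_s)$. Since $v_{s+m}=2v_s$, it follows that $\sum_{s\le t} h_sv_s\le C_m\sqrt\tau$. As $\max_{s\le t}\|n_s\|^2=\bar o$, the second sum is $\bar o$.

Combining these bounds with Step 2 and (4.5), we get

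$$c_0\tau\le C_0|d_t|\Big(1+\frac1{m\delta^2}\Big)\tau+\bar o .$$

Here $c_0$ and $C_0$ do not depend on $m$ or $\delta$, and the bound on $\bar o$ is the same at every step of the induction. Choose $\delta=\min\{1/2,c_0/(4C_0)\}$ and $m\ge\max\{\delta^{-2},2/\gamma\}$. With probability tending to 1 the remainder is at most $c_0\tau/2$ for all $t$. Then $|d_t|\ge\delta$, which completes the induction. ♦

**Remark 4.4.** We do not determine exactly which resonant parameters lead to inconsistency. The case $\alpha=1$ with $m\ge2$ and an explosive root is also left open.

## APPENDIX A

**Lemma A1.** *For $\alpha\ge1$ the function $r=K_{\alpha/2-1}/K_{\alpha/2}$ is non-decreasing and concave on $(0,\infty)$.*

**Proof.** We use the standard Riccati method for ratios of Bessel functions. For any $\alpha>0$ we have $r>0$ and $r(\infty)=1$. With $b=\alpha-1$, the Bessel recurrences give

$$r'=r^2-1+br/s. \tag{A1}$$

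Suppose that $f$ is bounded at infinity and $f'=af-q$, where $a(s)\to2$ and $q\ge0$. Then

$$f(s)=\int_s^\infty q(v)\exp\Big(-\int_s^va\Big)dv\ge0 .$$

Equation (A1), multiplied by $s$ and differentiated up to twice, gives three equations of this form:

$$\begin{aligned}
f&=1-r, & a&=1+r, & q&=br/s;\\
f&=r', & a&=2r+(b-1)/s, & q&=(1-r^2)/s;\\
f&=-r'', & a&=2r+(b-2)/s, & q&=2(r')^2+4rr'/s .
\end{aligned}$$

In each line $f$ is bounded at infinity. For $b\ge0$ we conclude successively that $r\le1$, $r'\ge0$ and $r''\le0$. ♦

**Lemma A2.** *Let $\alpha>1$, and let $b_s$ be predictable vectors of at most polynomial growth. Then*

$$\sup\Big\{\Big|\sum_{s\le n}(u^Tb_s)\eta_s\Big|:\ \|u\|^2+\sum_{s\le n}h_s(u^Tb_s)^2\le1\Big\}=o(\sqrt n).$$

**Proof.** Take a large $R$. Put $\beta_s=1\{|\xi_s|\le R\}$ and $\mu_s=E_{s-1}(\beta_s\eta_s)/E_{s-1}(\beta_sh_s)$, and split

$$\eta_s=\beta_s(\eta_s-\mu_sh_s)+\beta_s\mu_sh_s+(1-\beta_s)\eta_s .$$

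By the Cauchy–Schwarz inequality, the last two terms contribute at most the square root of

$$\sum_{s\le n}\{\beta_s\mu_s^2h_s+(1-\beta_s)\zeta_s^2\}. \tag{A2}$$

By (1.4), $E_{s-1}(\beta_s\eta_s)=-E_{s-1}\{(1-\beta_s)\eta_s\}$. So (4.1) and Lemma 3.1 give

$$E_{s-1}(\beta_s\mu_s^2h_s)\le\frac{\omega(R)H(w_s)}{E_{s-1}(\beta_sh_s)}\le C\omega(R),$$

with $C$ independent of large $R$. Also $\beta_s\mu_s^2h_s\le C_R$ by Lemma 3.1(b). By (2.2), the sum (A2) is at most $\{C\omega(R)+o(1)\}n$.

The first term contributes $u^T\sum z_s\varepsilon_s$, where

$$z_s=\beta_s(1+w_s^2)^{-1/2}b_s,\qquad \varepsilon_s=\beta_s(1+w_s^2)^{1/2}(\eta_s-\mu_sh_s).$$

For the filtration $\mathcal F_s\vee\sigma(\beta_{s+1})$, the $z_s$ are predictable and the $\varepsilon_s$ are martingale differences bounded by $C_R$. Put $B_n=\mathbf 1+\sum_{s\le n}z_sz_s^T$. By Theorem 1 of Abbasi-Yadkori et al. [1], with probability at least $1-p$, for all $n$,

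$$\Big\|B_n^{-1/2}\sum_{s\le n}z_s\varepsilon_s\Big\|^2\le C_R^2\log(p^{-2}\det B_n).$$

The right side is $O(\log n)$, and $u^TB_nu$ is bounded by Lemma 3.1(b). So the first term contributes $O(\sqrt{\log n})$ almost surely. It remains to let $R\to\infty$. ♦
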